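# Convergence of the Newton-type method for inverse singular value problems when some generalized Jacobians are singular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inverse singular value problem for $m\times n$ matrices, $m\ge n\ge2$, with prescribed values that are not all zero. The Newton-type method is known to converge quadratically near a solution at which all relative generalized Jacobians are nonsingular. We show that this hypothesis fails for almost every problem with a given solution, as soon as a prescribed value is repeated or, for $m>n$, is zero. We replace it by a weaker condition, called regularity, which holds for almost every such problem. If some matrix of the family has distinct positive singular values, regularity is necessary and sufficient for a quadratic error bound along almost every ray of starting points. For almost every problem, the method converges quadratically (in the root sense) from all but a fraction $O(\delta)$ of the ball of radius $\delta$ about the solution. This order is attained on an open set of $2\times2$ problems. At a regular solution, randomly rotating the initial singular vectors gives convergence from every nearby starting point with probability one.

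**Keywords.** Inverse singular value problem, Newton-type method, generalized Jacobian, generic convergence

**AMS subject classification.** 65F18, 65H10, 15A18

## 1 Introduction

The inverse singular value problem (ISVP) asks for a matrix with prescribed singular values in a given affine family. Let $m\ge n\ge2$ and $A_0,\dots,A_n\in\mathbb R^{m\times n}$, and put
$$A(c):=A_0+\sum_{j=1}^nc_jA_j,\qquad c\in\mathbb R^n .$$
Let $\sigma_1(c)\ge\dots\ge\sigma_n(c)$ be the singular values of $A(c)$. Given $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$ with $\sigma_1^*>0$, one seeks a zero $c^*$ of
$$f(c):=(\sigma_1(c)-\sigma_1^*,\dots,\sigma_n(c)-\sigma_n^*)^T .$$

Chu [4] introduced this problem, together with a Newton-type method that updates approximate singular vectors by Cayley transforms. For distinct positive $\sigma_i^*$ and nonsingular $f'(c^*)$, its quadratic root-convergence was proved in [1]. Inexact, Ulm-like and two-step variants are studied in [2, 7, 11, 15].

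With multiple or zero values, $f$ need not be differentiable at $c^*$. It is analytic on
$$\mathcal S:=\{c: A(c)\text{ has distinct positive singular values}\}.$$
The limits of $f'(c)$ as $c\to c^*$ in $\mathcal S$ form the relative generalized Jacobian $\partial_{Q|\mathcal S}f(c^*)$, a notion due to Sun and Sun [14]. The standard hypothesis is
$$c^*\in\operatorname{cl}\mathcal S,\quad\text{and every }J\in\partial_{Q|\mathcal S}f(c^*)\text{ is nonsingular.}\tag{H}$$
Under (H), Shen, Hu, Li and Yao [13, Theorem 3.1] obtained quadratic convergence from all points of $\mathcal S$ near $c^*$ when $m=n$. Wang, Shen, Li and Jin [16] extended the method and this result to $m\ge n$. Recently Yu, Wang, Shen and Li [17] globalized the method. Their rate theorem assumes that the iterates accumulate at a solution with a nonsingular approximate Jacobian, which is a condition on the computed sequence.

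The aim of this paper is to find the condition on the problem that should replace (H). We allow arbitrary multiplicities. By *almost every problem* we mean the following: $\sigma^*$, $c^*$ and $A(c^*)$ are fixed, and $(A_1,\dots,A_n)$ lies outside a Lebesgue null set. Our results are these.

1. If a prescribed value is repeated, or if $m>n$ and $\sigma_n^*=0$, then (H) fails for almost every problem (Theorem 5.1(i)). In these cases, theorems based on (H) cover only a null set of problems.
2. We call $c^*$ *regular* if the vanishing orders of two explicit polynomials match (Definition 2.1). Hypothesis (H) implies regularity. If $\mathcal S\ne\emptyset$, regularity is necessary and sufficient for a quadratic error bound along almost every ray of starting points (Theorem 3.2).
3. For almost every problem, $c^*$ is regular, and the unmodified method converges quadratically to $c^*$ from all but a fraction $O(\delta)$ of the ball of radius $\delta$ (Theorem 5.1(ii)). On an open set of $2\times2$ problems, convergence to $c^*$ does fail on a fraction of order at least $\delta$ (Theorem 5.2).
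4. Suppose that one singular value decomposition of $A(c^*)$ gives a nonsingular Jacobian, as is the case at a regular solution. Then a randomized initialization gives quadratic convergence from every nearby point, with probability one (Theorem 3.3).

The convergence results rest on an explicit criterion (Theorem 3.1), which asks only that $\|J_0^{-1}\|\,\|c^0-c^*\|$ be small. Here $J_0$ is the initial Jacobian. The linear dependence on $\|J_0^{-1}\|$ is what yields the sharp fraction $O(\delta)$.

Two ideas come from earlier work. For eigenvalue problems, Friedland, Nocedal and Overton [8] observed that multiple values do not spoil quadratic convergence while the Jacobians stay uniformly invertible. Convergence regions of density one with excluded directions were introduced by Griewank [9] for singular roots of smooth equations, where the rate is linear.

## 2 Preliminaries

Throughout, $c^*$ is a solution and $\mathbf B(c^*,\delta)$ is the open ball of radius $\delta$ about it. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{diag}M\in\mathbb R^n$ for the diagonal of $M\in\mathbb R^{m\times n}$. The letter $C$ denotes positive constants that may change from line to line.

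Let $\sigma^*:=(\sigma_1^*,\dots,\sigma_n^*)^T$. Let $\Sigma^*$ and $\Sigma(c)$ be the $m\times n$ diagonal matrices with entries $\sigma_i^*$ and $\sigma_i(c)$, and set $\sigma_i^*:=0$ for $n<i\le m$. Let $g$ be the least distance between two different numbers in $\{\sigma_1^*,\dots,\sigma_n^*,0\}$. Put
$$\mathcal Ah:=\sum_jh_jA_j,\qquad \alpha:=\max_{\|h\|=1}\|\mathcal Ah\|_F .$$

A *frame* is a pair $(U,V)\in\mathcal O(m)\times\mathcal O(n)$ of orthogonal matrices. Let $\mathcal W(c)$ be the set of frames with $U^TA(c)V=\Sigma(c)$. Define the $n\times n$ matrix $J(U,V)$ by $J(U,V)h:=\operatorname{diag}(U^T(\mathcal Ah)V)$. Then
$$\|J(U,V)\|\le\alpha,\qquad \|J(U',V')-J(U,V)\|\le\alpha(\|U'-U\|+\|V'-V\|).\tag{2.1}$$
For $c\in\mathcal S$ and $(U,V)\in\mathcal W(c)$, one has $f'(c)=J(U,V)$. Let $s(c)$ be the smallest singular value of $f'(c)$ for $c\in\mathcal S$, and let $s(c):=0$ otherwise. Mirsky's inequality [12] gives
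$$\|f(c)\|\le\|\mathcal A(c-c^*)\|_F.\tag{2.2}$$

Define an orthogonal projection $\Pi$ on $\mathbb R^{m\times n}$ by
$$[\Pi M]_{ij}:=\begin{cases}(M_{ij}+M_{ji})/2,&\sigma_i^*=\sigma_j^*>0,\\ M_{ij},&\sigma_i^*=\sigma_j^*=0,\\0,&\sigma_i^*\ne\sigma_j^*.\end{cases}$$
It preserves the diagonal, so $\|\operatorname{diag}M\|\le\|\Pi M\|_F$ and $\operatorname{rank}\Pi\ge n$.

**Lemma 2.1.** *If $\Sigma^*+E$ has the same singular values as $\Sigma^*$, then $\|\Pi E\|_F\le\sqrt2\,\|E\|_F^2/g$.*

*Proof.* Write $\widehat M:=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. The symmetric matrices $\widehat{\Sigma^*}$ and $H:=\widehat{\Sigma^*}+\widehat E$ have the same eigenvalues, and different eigenvalues are at least $g$ apart. Let $P_\lambda$ be the eigenprojection of $\widehat{\Sigma^*}$ for the eigenvalue $\lambda$. Since $(H-\lambda I)P_\lambda=\widehat EP_\lambda$,
$$P_\lambda\widehat EP_\lambda=P_\lambda(H-\lambda I)P_\lambda=(\widehat EP_\lambda)^T(H-\lambda I)^\dagger(\widehat EP_\lambda),$$
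where $\dagger$ denotes the pseudoinverse. Hence
$$\sum_\lambda\|P_\lambda\widehat EP_\lambda\|_F\le\frac1g\sum_\lambda\|\widehat EP_\lambda\|_F^2=\frac2g\|E\|_F^2 .$$
In the standard eigenbasis, the blocks $P_\lambda\widehat EP_\lambda$ for $\lambda=\pm\sigma_i^*\neq0$ are $\pm$ the symmetric part of the corresponding diagonal block of $E$. The block for $\lambda=0$ is $\widehat{E'}$, where $E'$ consists of the entries of $E$ with $\sigma_i^*=\sigma_j^*=0$. Thus $\sum_\lambda\|P_\lambda\widehat EP_\lambda\|_F^2=2\|\Pi E\|_F^2$, and the claim follows. □

**Lemma 2.2.** *Let $c=c^*+h$, $(U,V)\in\mathcal W(c)$ and $(U_*,V_*)\in\mathcal W(c^*)$. Then*

(i) $\|U^TA(c^*)V-\Sigma^*\|_F\le2\|\mathcal Ah\|_F$;

(ii) $\|f(c)-J(U,V)h\|\le6\|\mathcal Ah\|_F^2/g$;

(iii) $\|\Pi(U_*^T(\mathcal Ah)V_*)\|_F\le\|f(c)\|+6\|\mathcal Ah\|_F^2/g$.

*Proof.* The matrix in (i) equals $\Sigma(c)-\Sigma^*-U^T(\mathcal Ah)V$, so (i) follows from (2.2). Its diagonal is $f(c)-J(U,V)h$, so Lemma 2.1 gives (ii).

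Let $E:=U_*^TU\Sigma^*V^TV_*-\Sigma^*$. Then
$$U_*^T(\mathcal Ah)V_*=E+U_*^TU(\Sigma(c)-\Sigma^*)V^TV_* .$$
The last term has Frobenius norm $\|f(c)\|$, so $\|E\|_F\le2\|\mathcal Ah\|_F$. Applying $\Pi$ and Lemma 2.1 gives (iii). □

Let $p:\mathbb R^n\to\mathbb R^n$ have the components $p_i(c):=\operatorname{tr}[(A(c)^TA(c))^i]/(2i)$, and put
$$N(c):=\det p'(c),\qquad D(c):=\prod_i\sigma_i(c)^2\prod_{i<j}\big(\sigma_i(c)^2-\sigma_j(c)^2\big)^2 .$$
Both are polynomials in $c$, since $D$ is the determinant of $A(c)^TA(c)$ times the discriminant of its characteristic polynomial. We have $\mathcal S=\{D\ne0\}$, so $\mathcal S$ is either empty or open, dense and of full measure.

On $\mathcal S$ the chain rule gives $p'=[\sigma_j^{2i-1}]_{i,j}\,f'$. By Vandermonde's formula,
$$N^2=D\,(\det f')^2\quad\text{on }\mathcal S.\tag{2.3}$$
For a polynomial $P$, let $\nu(P)$ be its order of vanishing at $c^*$, with $\nu(0):=\infty$. Let $P_*$ be the homogeneous part of lowest degree of $h\mapsto P(c^*+h)$.

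**Definition 2.1.** The solution $c^*$ is *regular* if $\mathcal S\ne\emptyset$ and $\nu(D)=2\nu(N)$. In that case we write $\nu:=\max\{1,\nu(N)\}$.

**Lemma 2.3.**

(i) *If $c^*$ is regular, then $\liminf_{t\downarrow0}s(c^*+th)>0$ for almost every unit vector $h$. Otherwise $s(c^*+th)\to0$ for almost every $h$.*

(ii) *If $c^*$ is regular, there is $C$ such that, for all $\delta\in(0,1]$ and $\eta>0$,*
$$\operatorname{vol}\{c\in\mathbf B(c^*,\delta):s(c)\le\eta\}\le C(\eta+\delta)^{1/\nu}\delta^n .$$

(iii) *Hypothesis* (H) *implies regularity, and regularity implies that*
$$J(U_*,V_*)\text{ is nonsingular for some }(U_*,V_*)\in\mathcal W(c^*).\tag{2.4}$$
*Under* (2.4), *$\|c-c^*\|\le C\|f(c)\|$ near $c^*$.*

*Proof.* (i) If $N\equiv0$ or $D\equiv0$, then $c^*$ is not regular and $s\equiv0$. Otherwise $N_*(h)D_*(h)\ne0$ for almost every $h$. For such $h$, (2.3) gives
$$(\det f'(c^*+th))^2=t^{2\nu(N)-\nu(D)}\big(N_*(h)^2/D_*(h)+O(t)\big).$$
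The exponent is nonnegative because $\|f'\|\le\alpha$. Now use $s^n\le|\det f'|\le\alpha^{n-1}s$.

(ii) Let $c=c^*+\delta x\in\mathcal S$ with $\|x\|<1$ and $s(c)\le\eta$. By (2.3) and regularity, $|N(c)|\le C\eta\delta^{\nu(N)}$. Hence $|N_*(x)|\le C(\eta+\delta)$. If $\nu(N)=0$, this bounds $\eta+\delta$ from below, and the claim follows.

If $\nu(N)\ge1$, rotate the coordinates so that $x_1^\nu$ has a nonzero coefficient in $N_*$. For fixed $x_2,\dots,x_n$, the number $x_1$ must then lie within $C(\eta+\delta)^{1/\nu}$ of one of $\nu$ complex roots. Fubini's theorem gives the bound.

(iii) Under (H), $s$ is bounded away from zero on $\mathcal S$ near $c^*$, so $c^*$ is regular by (i). If $c^*$ is regular, take a ray on which $s$ stays away from zero. A limit point of the corresponding frames satisfies (2.4). Finally, Lemma 2.2(iii) gives $\|J(U_*,V_*)h\|\le\|f(c^*+h)\|+O(\|h\|^2)$, which implies the last assertion. □

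The next lemma shows that $f$ is analytic in polar coordinates around almost every direction.

**Lemma 2.4.** *Suppose that $\mathcal S\ne\emptyset$. Let $[h_0,F]\in\mathcal O(n)$, where the first column satisfies $D_*(h_0)\ne0$, and put $c(t,y):=c^*+t(h_0+Fy)$. There is a map $\Phi$, analytic near $(0,0)\in\mathbb R\times\mathbb R^{n-1}$, such that $f(c(t,y))=t\Phi(t,y)$ for all small $t>0$ and $y$.*

*Proof.* We have $D(c(t,y))=t^{\nu(D)}(D_*(h_0+Fy)+O(t))$. For small $\epsilon$, this does not vanish on the complex domain $\{0<|t|<\epsilon,\ \|y\|<\epsilon\}$. There the polynomial $z\mapsto\det(z^2I-A(c)^TA(c))$ has $2n$ simple roots, which are bounded and locally holomorphic.

The fundamental group of this domain is generated by a small circle around $t=0$ in $\{y=0\}$. On $\{y=0\}$ the roots are eigenvalues of the real symmetric pencil $\widehat{A(c^*)}+t\,\widehat{\mathcal Ah_0}$. By Rellich's theorem [10, Chapter II, §6], the eigenvalues of such a pencil are given by functions holomorphic near $t=0$. Hence each root is single-valued on the whole domain. Being bounded, it extends holomorphically across $t=0$.

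For real $y$ and $t>0$, the function $\sigma_i(c(t,y))$ is a continuous root, so it coincides with one branch. Thus $f(c(t,y))$ extends analytically. The extension vanishes at $t=0$ and is therefore divisible by $t$. □

Finally, we need the following theorem of Comte, Lion and Rolin [5].

**Lemma 2.5.** *Let $v(\delta)$ be the volume of the fibre over $\delta$ of a bounded semialgebraic subset of $(0,1)\times\mathbb R^n$. Then $v$ is a polynomial in finitely many globally subanalytic functions and their logarithms.*

Such a function is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [6]. In particular, $v(\delta)/\delta^{n+1}$ has a limit in $[0,\infty]$ as $\delta\downarrow0$.

## 3 The Newton-type method and convergence analysis

The following is the method of [13, 16], written for an arbitrary pattern of multiplicities.

**Algorithm 1. The Newton-type method**

1. Given $c^0$, compute $(U_0,V_0)\in\mathcal W(c^0)$.
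2. For $k=0,1,2,\dots$, do:

   (a) Form $J_k:=J(U_k,V_k)$ and $b^k:=\operatorname{diag}(U_k^TA_0V_k)$.

   (b) Solve $J_kc^{k+1}=\sigma^*-b^k$.

   (c) Form $W:=U_k^TA(c^{k+1})V_k$.

   (d) Form skew-symmetric $X\in\mathbb R^{m\times m}$ and $Y\in\mathbb R^{n\times n}$. For $j<i\le n$ with $\sigma_i^*<\sigma_j^*$, set
   $$X_{ij}:=\frac{\sigma_j^*W_{ij}+\sigma_i^*W_{ji}}{(\sigma_j^*)^2-(\sigma_i^*)^2},\qquad Y_{ij}:=\frac{\sigma_i^*W_{ij}+\sigma_j^*W_{ji}}{(\sigma_j^*)^2-(\sigma_i^*)^2}.$$
   For $i>n$ and $\sigma_j^*>0$, set $X_{ij}:=W_{ij}/\sigma_j^*$. For $j<i$ with $\sigma_i^*=\sigma_j^*>0$, set $Y_{ij}:=-W_{ij}/\sigma_i^*$. All other entries below the diagonal are zero.

   (e) Set $U_{k+1}:=U_kC_X$ and $V_{k+1}:=V_kC_Y$, where $C_X:=(I+\frac12X)(I-\frac12X)^{-1}$.

We measure the errors by
$$E_k:=U_k^TA(c^*)V_k-\Sigma^*,\qquad e_k:=\|E_k\|_F,\qquad d_k:=\alpha\|c^k-c^*\| .$$
The residual $e_k$, which also occurs in [17, Lemma 3.4], requires no choice of singular vectors of $A(c^*)$. By Lemma 2.2(i), $e_0\le2d_0$.

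**Lemma 3.1.** *Let $(U_k,V_k)$ be any frame and $c^{k+1}$ any vector, and carry out steps* (c)–(e). *Put $r^k:=J_kc^{k+1}+b^k-\sigma^*$, and let $\eta\ge\max\{e_k,d_{k+1}\}$. Then*

(i) $d_{k+1}\le\alpha\|J_k^{-1}\|(\sqrt2\,e_k^2/g+\|r^k\|)$, *if $J_k$ is nonsingular;*

(ii) $\|J_{k+1}-J_k\|\le4\alpha\eta/g$;

(iii) $e_{k+1}\le\sqrt2\,d_{k+1}+14\sigma_1^*\eta^2/g^2$.

*Proof.* We have $J_k(c^{k+1}-c^*)=r^k-\operatorname{diag}E_k$, so (i) follows from Lemma 2.1.

The pair $(X,Y)$ depends linearly on the off-diagonal entries of $W$. Hence $T(W):=X\Sigma^*-\Sigma^*Y$ defines a linear map with $T(\Sigma^*)=0$. By substitution,
$$[T(W)]_{ij}=\begin{cases}W_{ij},&\sigma_i^*\ne\sigma_j^*,\ \text{ or }\ \sigma_i^*=\sigma_j^*>0\text{ and }i>j,\\-W_{ji},&\sigma_i^*=\sigma_j^*>0\text{ and }i<j,\\0,&\text{otherwise.}\end{cases}$$
Consequently, for every $M$,
$$\|T(M)\|_F\le\sqrt2\|M\|_F,\qquad\|M-T(M)\|_F\le\sqrt2\|\Pi M\|_F.\tag{3.1}$$

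In the first case of step (d), $(X_{ij},Y_{ij})$ solves the system with matrix $\begin{pmatrix}\sigma_j^*&-\sigma_i^*\\-\sigma_i^*&\sigma_j^*\end{pmatrix}$ and right-hand side $(W_{ij},W_{ji})$. The eigenvalues of this matrix are at least $g$, and so are the divisors in the other two cases. Hence $\|X\|_F^2+\|Y\|_F^2\le2\|W-\Sigma^*\|_F^2/g^2$.

Write $W-\Sigma^*=E_k+\Delta$, where $\Delta:=U_k^T\mathcal A(c^{k+1}-c^*)V_k$ satisfies $\|\Delta\|_F\le d_{k+1}$. Then
$$\xi:=\|X\|_F+\|Y\|_F\le4\eta/g .$$
Since $X$ is skew-symmetric, the identities $C_X-I=X(I-\frac12X)^{-1}=X+\frac12X(C_X-I)$ give
$$\|C_X-I\|_F\le\|X\|_F,\qquad\|C_X-I-X\|_F\le\tfrac12\|X\|_F^2 .$$
The same holds for $Y$. With (2.1), this proves (ii). It also gives
$$\|C_X^T\Sigma^*C_Y-\Sigma^*+T(W)\|_F\le\tfrac12\sigma_1^*\xi^2,\qquad\|C_X^TE_kC_Y-E_k\|_F\le\xi e_k .$$
Now $E_{k+1}=C_X^T(\Sigma^*+E_k)C_Y-\Sigma^*$ and $T(W)=T(E_k)+T(\Delta)$. By (3.1) and Lemma 2.1,
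$$\begin{aligned}e_{k+1}&\le\|E_k-T(E_k)\|_F+\|T(\Delta)\|_F+\tfrac12\sigma_1^*\xi^2+\xi e_k\\&\le\frac{2\eta^2}g+\sqrt2\,d_{k+1}+\frac{8\sigma_1^*\eta^2}{g^2}+\frac{4\eta^2}g .\end{aligned}$$
As $g\le\sigma_1^*$, (iii) follows. □

Our convergence criterion involves only the initial Jacobian.

**Theorem 3.1.** *Let the initial frame satisfy $e_0\le2d_0$, as the frame of Step 1 does. Suppose that $J_0$ is nonsingular and that*
$$q:=2\alpha K\|c^0-c^*\|\le\frac14,\qquad\text{where}\quad K:=\frac{4\alpha\|J_0^{-1}\|}g+\frac{14\sigma_1^*}{g^2}.\tag{3.2}$$
*Then all $J_k$ are nonsingular, and*
$$\|c^k-c^*\|\le2q^{2^k-1}\|c^0-c^*\|\qquad(k\ge1).$$

*Proof.* Put $\eta_0:=2d_0$ and $\eta_{k+1}:=K\eta_k^2$. Then $\eta_k=q^{2^k-1}\eta_0$ and $\eta_{k+1}\le\eta_k/4$. We prove by induction that
$$\max\{e_k,d_k\}\le\eta_k,\qquad\|J_k-J_0\|\le\frac{4\alpha}g\sum_{j<k}\eta_j.\tag{3.3}$$
This holds for $k=0$. If it holds for $k$, then
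$$\|J_0^{-1}\|\,\|J_k-J_0\|\le\tfrac43K\eta_0\le\tfrac13 .$$
So $J_k$ is nonsingular and $\|J_k^{-1}\|\le2\|J_0^{-1}\|$. Lemma 3.1(i) with $r^k=0$ gives
$$\sqrt2\,d_{k+1}\le4\alpha\|J_0^{-1}\|\eta_k^2/g\le\eta_{k+1}.$$
Hence parts (ii) and (iii) of that lemma apply with $\eta=\eta_k$. They give (3.3) for $k+1$. □

Under (H), condition (3.2) holds at all points of $\mathcal S$ near $c^*$, which recovers the known convergence theorem. In general, let $\mathcal E(\delta)$ be the set of $c^0\in\mathbf B(c^*,\delta)$ at which $s(c^0)=0$ or (3.2) fails for $J_0=f'(c^0)$. If $28\alpha\sigma_1^*\delta/g^2\le1/8$, then
$$\mathcal E(\delta)\subset\{c\in\mathbf B(c^*,\delta):s(c)\le64\alpha^2\delta/g\}.\tag{3.4}$$
We can now state the main theorem.

**Theorem 3.2.** *Suppose that $\mathcal S\ne\emptyset$. The following assertions are equivalent.*

(i) *The solution $c^*$ is regular.*

(ii) *For almost every unit vector $h$ there is $L>0$ such that, for all small $t>0$, Algorithm 1 with $c^0=c^*+th$ is well defined and*
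$$\|c^k-c^*\|\le2t\,(Lt)^{2^k-1}\qquad(k\ge1).$$

(iii) *For all $h$ in a set of unit vectors of positive measure, $f'(c^*+th)$ is nonsingular for small $t>0$, and the first iterate from $c^0=c^*+th$ satisfies $\|c^1-c^*\|=o(t)$.*

*If they hold, then $\operatorname{vol}\mathcal E(\delta)/\operatorname{vol}\mathbf B(c^*,\delta)=O(\delta^{1/\nu})$. In particular, the method converges quadratically to $c^*$ from a set of density one at $c^*$.*

*Proof.* Lemma 2.3(i) and Theorem 3.1 show that (i) implies (ii). Clearly (ii) implies (iii). The volume bound follows from (3.4) and Lemma 2.3(ii).

Assume (iii), and let $\Gamma$ be the set of directions in it. Then $N\not\equiv0$. Choose a unit vector $h_0$ with $N_*(h_0)D_*(h_0)\ne0$ such that every neighborhood of $h_0$ meets $\Gamma$ in positive measure. Take $c(t,y)$ and $\Phi$ from Lemma 2.4. The matrix $B(y):=[h_0+Fy,\ F]$ has determinant $\pm1$. Differentiating $f(c(t,y))=t\Phi$ gives
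$$f'(c(t,y))B(y)=\Lambda:=[\Phi+t\Phi_t,\ \Phi_y].$$
By (2.3), $(\det\Lambda)^2$ equals $t^{2\nu(N)-\nu(D)}$ times an analytic function that does not vanish at $(0,0)$. Since $\det\Lambda$ is analytic,
$$\det\Lambda=t^\ell\rho(t,y),\qquad\rho(0,0)\ne0,\qquad2\ell=2\nu(N)-\nu(D),\tag{3.5}$$
where $\rho$ is analytic and $\ell\ge0$ is an integer. We must show that $\ell=0$.

The first step is the Newton step $c^1=c^0-f'(c^0)^{-1}f(c^0)$. For $c^0=c(t,y)$ we have $f'(c^0)(c^0-c^*)-f(c^0)=t^2\Phi_t$. Therefore
$$c^1-c^*=t^2B(y)z,\qquad z:=\Lambda^{-1}\Phi_t .$$
By (3.5), $z$ has a Laurent series in $t$ with a pole of order at most $\ell$ and with coefficients analytic in $y$. By (iii), $tz(t,y)\to0$ for all $y$ in a set of positive measure. The coefficients of the negative powers vanish on that set, and hence vanish identically. So $z$ is analytic at $(0,0)$.

Write $z=(z_1,z')$ with $z_1$ scalar. The equation $\Lambda z=\Phi_t$ becomes
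$$\Phi_t=\lambda\Phi+\Phi_yw,\qquad\lambda:=\frac{z_1}{1-tz_1},\quad w:=\frac{z'}{1-tz_1},\tag{3.6}$$
where $\lambda$ and $w$ are analytic. Let $\mathcal D:=\partial_t-w\cdot\nabla_y$. Then $\mathcal D\Phi=\lambda\Phi$, and differentiating (3.6) gives
$$\mathcal D\Phi_{y_j}=\lambda_{y_j}\Phi+\lambda\Phi_{y_j}+\sum_i(\partial_{y_j}w_i)\Phi_{y_i}.$$
By multilinearity, $\Omega:=\det[\Phi,\Phi_y]$ satisfies
$$\Omega_t=w\cdot\nabla_y\Omega+(n\lambda+\operatorname{div}_yw)\,\Omega.\tag{3.7}$$
Equation (3.6) also gives $\det\Lambda=(1+t\lambda)\Omega$, so $\Omega=t^\ell\rho/(1+t\lambda)$. If $\ell\ge1$, the right side of (3.7) is divisible by $t^\ell$, whereas the left side has the leading term $\ell t^{\ell-1}\rho(0,y)$. This is impossible, so $\ell=0$. □

The exceptional set can be removed by changing only the initialization. Let
$$\mathcal G:=\{(P,Q)\in\mathcal O(m)\times\mathcal O(n):P^T\Sigma^*Q=\Sigma^*\}.$$
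The matrices $P$ and $Q$ are block diagonal. They share one orthogonal block for each distinct positive prescribed value, and they have independent orthogonal blocks for the value zero.

**Step 1′.** Carry out Step 1, and stop if $f(c^0)=0$. While the smallest singular value of $J(U_0,V_0)$ is less than $\|f(c^0)\|^{1/2}$, draw $(P,Q)$ independently from the Haar measure on $\mathcal G$ and replace $(U_0,V_0)$ by $(U_0P,V_0Q)$.

**Theorem 3.3.** *Suppose that* (2.4) *holds. There is $\delta>0$ such that, for every $c^0\in\mathbf B(c^*,\delta)\setminus\{c^*\}$, Step 1′ ends with probability one, and the expected number of draws is at most two. The iteration from the accepted frame is well defined, and*
$$\|c^k-c^*\|\le2\cdot4^{1-2^k}\|c^0-c^*\|\qquad(k\ge1).$$

*Proof.* The function $(P,Q)\mapsto\det J(U_*P,V_*Q)$ is analytic on $\mathcal G$ and nonzero at the identity. Right multiplication by the diagonal elements of $\mathcal G$ permutes the connected components transitively, and it changes this function at most in sign. Hence its zero set is null. Choose $\eta>0$ so that the smallest singular value of $J(U_*P,V_*Q)$ is at least $2\eta$ with probability at least $1/2$. Since $\mathcal W(c^*)$ is a single $\mathcal G$-orbit, the same $\eta$ works for every frame in $\mathcal W(c^*)$.

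By compactness, for small $\delta$ every frame in $\mathcal W(c^0)$ lies within $\eta/\alpha$ of $\mathcal W(c^*)$, in the distance used in (2.1). The action of $\mathcal G$ preserves this property. Take also $\alpha\delta\le\eta^2$. By (2.1) and (2.2), each draw is then accepted with conditional probability at least $1/2$.

A draw replaces $E_0$ by $P^TE_0Q$, so $e_0\le2d_0$ remains true. By Lemma 2.3(iii), $f(c^0)\neq0$, and the accepted frame satisfies
$$\|J_0^{-1}\|\le\|f(c^0)\|^{-1/2}\le C\|c^0-c^*\|^{-1/2}.$$
Thus $q=O(\delta^{1/2})$ in (3.2), and Theorem 3.1 applies for small $\delta$. □

## 4 An inexact version

The criterion carries over to the inexact method of [2, 13]. Fix $\beta\in(1,2]$.

**Algorithm 2. The inexact Newton-type method.** Proceed as in Algorithm 1, but in step (b) accept any $c^{k+1}$ whose residual $r^k=J_kc^{k+1}+b^k-\sigma^*$ satisfies
$$\|r^k\|\le\big(\|\sigma^k-\sigma^*\|/\|\sigma^*\|\big)^\beta,\qquad\text{where}\quad\sigma^k:=\operatorname{diag}(U_k^TA(c^k)V_k).$$

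**Theorem 4.1.** *Let $J_0$ be nonsingular, and put $K_\beta:=K+2\sqrt2\,\alpha\|J_0^{-1}\|(2/\|\sigma^*\|)^\beta$. Suppose that*
$$2d_0\le1\qquad\text{and}\qquad q_\beta:=K_\beta(2d_0)^{\beta-1}\le1/4.\tag{4.1}$$
*Then Algorithm 2 is well defined, and*
$$\|c^k-c^*\|\le2q_\beta^{(\beta^k-1)/(\beta-1)}\|c^0-c^*\|\qquad(k\ge1).$$
*If $c^*$ is regular, these hypotheses hold on all but a fraction $O(\delta^{(\beta-1)/\nu})$ of $\mathbf B(c^*,\delta)$.*

*Proof.* Put $\eta_0:=2d_0$ and $\eta_{k+1}:=K_\beta\eta_k^\beta$. Then $\eta_k=q_\beta^{(\beta^k-1)/(\beta-1)}\eta_0\le1$ and $\eta_{k+1}\le\eta_k/4$. Also $K\eta_0\le q_\beta$.

Assume (3.3) for $k$. As before, $\|J_k^{-1}\|\le2\|J_0^{-1}\|$. The vector $\sigma^k-\sigma^*=\operatorname{diag}E_k+J_k(c^k-c^*)$ has norm at most $2\eta_k$. Lemma 3.1(i) therefore gives
$$\sqrt2\,d_{k+1}+14\sigma_1^*\eta_k^2/g^2\le K\eta_k^2+(K_\beta-K)\eta_k^\beta\le\eta_{k+1}.$$
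Parts (ii) and (iii) of that lemma now give (3.3) for $k+1$.

For small $\delta$, a point of $\mathbf B(c^*,\delta)$ at which the hypotheses fail has $s(c^0)\le C\delta^{\beta-1}$. The last assertion follows from Lemma 2.3(ii). □

## 5 Generic problems and an example

We first give a topological obstruction to (H). Assume that
$$\text{two of }\sigma_1^*,\dots,\sigma_n^*\text{ are equal,}\quad\text{or}\quad m>n\text{ and }\sigma_n^*=0.\tag{5.1}$$
Call an $m\times n$ matrix *degenerate* if it has a repeated singular value or, in the case $m>n$, a zero singular value. The set $\mathcal Z:=\{c:A(c)\text{ is degenerate}\}$ is closed and semialgebraic. We use the basic dimension theory of such sets [3].

**Lemma 5.1.** *If* (5.1) *holds and $\dim\mathcal Z\le n-2$, then* (H) *fails.*

*Proof.* Suppose that (H) holds. By Lemma 2.3(iii), there is a ball $B$ about $c^*$ whose closure contains no other solution and in which $|\det f'|$ is bounded away from zero on $\mathcal S$. If $\sigma_n^*>0$, shrink $B$ so that $\sigma_n(c)>0$ on it.

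Put $\tilde f:=f$, except when $m=n$ and $\sigma_n^*=0$. In that case, replace the last component by $\operatorname{sgn}(\det A(c))\,\sigma_n(c)$, which equals $\det A(c)/\prod_{i<n}\sigma_i(c)$ off $\mathcal Z$. The map $\tilde f$ is continuous and semialgebraic, has the same zeros as $f$, and is smooth on $B\setminus\mathcal Z$.

Since $\mathcal S$ is dense, $\det\tilde f'$ does not vanish on $B\setminus\mathcal Z$. This set is connected because $\dim\mathcal Z\le n-2$. Hence $\det\tilde f'$ has constant sign there.

The Brouwer degree $\deg(\tilde f,B,y)$ is constant for $y$ near $0$. By (5.1), the image of $\tilde f$ lies in a half-space $\{y_i\ge y_{i+1}\}$ or $\{y_n\ge0\}$. So this degree is zero.

On the other hand, $\tilde f(B\setminus\mathcal Z)$ is open and has $0$ in its closure, while $\dim\tilde f(\mathcal Z)\le n-2$. Thus there are values $y$ arbitrarily near $0$ that are attained in $B$, but only outside $\mathcal Z$. All preimages of such a $y$ contribute the same sign, so the degree is nonzero. This is a contradiction. □

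Now fix $\sigma^*$, $c^*$ and a matrix $A^*$ with singular values $\sigma^*$. Each choice of *data* $(A_1,\dots,A_n)$ defines the problem $A(c)=A^*+\mathcal A(c-c^*)$. Every problem with $A(c^*)=A^*$ arises in this way.

**Theorem 5.1.** *For almost all data, the following assertions hold.*

(i) *If* (5.1) *holds, then $\partial_{Q|\mathcal S}f(c^*)$ contains a singular matrix.*

(ii) *The solution $c^*$ is regular, and $\operatorname{vol}\mathcal E(\delta)/\operatorname{vol}\mathbf B(c^*,\delta)=O(\delta)$, with a constant depending on the data.*

*Proof.* (i) The degenerate matrices have codimension at least two. Indeed, $M\mapsto M^TM$ is a submersion at matrices of full rank, and symmetric matrices with a repeated eigenvalue have codimension two. Rank-deficient matrices have codimension $m-n+1$. For $m=n$, the degenerate ones among them form a proper algebraic subset of the irreducible hypersurface $\{\det=0\}$.

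For fixed $c\ne c^*$, the map from the data to $A(c)$ is an affine surjection. So the pairs of data and points $c\in\mathcal Z\setminus\{c^*\}$ form a semialgebraic set of codimension at least two. Hence $\dim\mathcal Z\le n-2$ for almost all data. Also $\mathcal S\ne\emptyset$ for almost all data, and then $c^*\in\operatorname{cl}\mathcal S$. Lemma 5.1 gives (i).

(ii) After an orthogonal change of bases, $A^*=\Sigma^*$. Give the data independent standard Gaussian entries; this measure has the same null sets as Lebesgue measure. We claim that for each $R>0$ there is $C$ with
$$\mathbb P\{\alpha\le R,\ s(c^*+th)\le\eta\}\le C(\eta+t)\qquad(\|h\|=1,\ t,\eta>0).\tag{5.2}$$

Complete $h_1:=h$ to an orthonormal basis $h_1,\dots,h_n$. The matrices $Z_j:=\mathcal Ah_j$ are independent and standard Gaussian. Almost surely $c:=c^*+th\in\mathcal S$, and a frame $(U,V)\in\mathcal W(c)$ can be chosen as a function of $Z_1$. Put
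$$a_j:=f'(c)h_j=\operatorname{diag}(U^TZ_jV).$$
Conditionally on $Z_1$, the vectors $a_2,\dots,a_n$ are independent and standard Gaussian. Parts (ii) and (iii) of Lemma 2.2 give
$$\|a_1\|\ge\|\Pi Z_1\|_F-12t\|Z_1\|_F^2/g .$$

Since $\operatorname{rank}\Pi\ge2$, we have $\mathbb E\,\|\Pi Z_1\|_F^{-1}<\infty$. Consider the event
$$G:=\{\|Z_1\|_F\le R,\ \|\Pi Z_1\|_F\ge24tR^2/g\}.$$
By Markov's inequality, $\mathbb P(\{\alpha\le R\}\setminus G)\le Ct$. On $G$ we have $\|a_1\|\ge\frac12\|\Pi Z_1\|_F$.

If $s(c)\le\eta$, then some $a_j$ lies within $\sqrt n\,\eta$ of the span of the others. For $j\ge2$ this has probability at most $\sqrt n\,\eta$. For $j=1$ the distance is $|w^Ta_1|$, where the unit normal $w$ to $a_2,\dots,a_n$, taken with a random sign, is uniform on the sphere and independent of $Z_1$. On $G$ the conditional probability is therefore at most $C\eta/\|\Pi Z_1\|_F$. Taking expectations proves (5.2).

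By (5.2) and Fatou's lemma, for each fixed $h$ the event $\{s(c^*+th)\to0\}$ has probability zero. Fubini's theorem and Lemma 2.3(i) show that $c^*$ is almost surely regular.

For a positive integer $R$, let $v_R(\delta):=\operatorname{vol}\{c\in\mathbf B(c^*,\delta):s(c)\le R\delta\}$. Integrating (5.2) gives
$$\mathbb E\big[\mathbf 1_{\{\alpha\le R\}}v_R(\delta)\big]\le C\delta^{n+1}.$$
For fixed data, these sets are the fibres of a semialgebraic set, so $v_R(\delta)/\delta^{n+1}$ has a limit by Lemma 2.5. By Fatou's lemma, this limit is finite almost surely on $\{\alpha\le R\}$, simultaneously for all $R$. Choose $R\ge\max\{\alpha,64\alpha^2/g\}$ and apply (3.4). □

The generalized Jacobians used in [13, Theorems 3.2 and 3.3] contain $\partial_{Q|\mathcal S}f(c^*)$. Under (5.1), the hypotheses of those theorems therefore also fail for almost all data.

The last theorem shows that the orders in Theorem 5.1(ii) and in the criterion (3.2) cannot be improved in general.

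**Theorem 5.2.** *Let $m=n=2$, $\sigma^*=(1,1)^T$, $A^*=I$ and $c^*=0$. For all data in some nonempty open set, $c^*$ is regular and there is $C$ with the following property. For all small $\delta$ and for a fraction at least $\delta/C$ of the points $c^0\in\mathbf B(0,\delta)$, Algorithm 1 is well defined and $\|J_0^{-1}\|\,\|c^0\|\le C$, but $\|c^k\|\ge\|c^0\|/C$ for all $k$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $M(u,v)$ be the real matrix of $\zeta\mapsto u\zeta+v\bar\zeta$, and let $R_\phi$ be the rotation by $\phi$. The diagonal entries of $M(u,v)$ are $\operatorname{Re}u\pm\operatorname{Re}v$, and its $(2,1)$ entry is $\operatorname{Im}u+\operatorname{Im}v$. Moreover,
$$R_\phi^TM(u,v)R_\psi=M(ue^{-i\theta},ve^{-i\chi}),\qquad\theta:=\phi-\psi,\quad\chi:=\phi+\psi .$$

Take data near those of $A(c)=M(1+(1+i)c_1,\ c_1+ic_2)$. The algorithm commutes with linear changes of $c$. It also commutes with conjugation by a rotation, which multiplies $v$ by a unimodular constant. Using these two operations, we may assume that
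$$A(c)=M(u(c),\ c_1+ic_2),\qquad u(c)=1+ac_1+i(bc_1+\gamma c_2),$$
with $(a,b,\gamma)$ near $(1,1,0)$.

Consider one step from the frame $(R_\phi,R_\psi)$. Its Jacobian has determinant $2\kappa$, where
$$\kappa:=\gamma\sin\theta\cos\chi-(a\cos\theta+b\sin\theta)\sin\chi .$$
Step (b) requires $\operatorname{Re}((c_1+ic_2)e^{-i\chi})=0$ and $\operatorname{Re}(u(c)e^{-i\theta})=1$. The solution is
$$c_1+ic_2=i\tau e^{i\chi},\qquad\tau:=(1-\cos\theta)/\kappa .$$
In step (d), $X=0$ and $Y_{21}=-W_{21}$. So $\phi$ never changes, and $\theta$ is replaced by $\theta':=\theta+2\arctan(W_{21}/2)$.

For $c^0=te^{i\chi_0}$ with small $t>0$, Step 1 gives $\theta=\theta_0:=\arg u(c^0)$ and $\chi=\chi_0$. Other choices of signs for the singular vectors give the same iterates $c^k$. As $t\downarrow0$ we have $\kappa\to-a\sin\chi_0$, so $c^*$ is regular by Lemma 2.3(i).

Now let $\phi>0$ be small and $\theta=x\phi$ with $x\in[3,5]$, so that $\chi=(2-x)\phi$. Uniformly in $x$,
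$$\kappa=\phi\big((a+\gamma)x-2a\big)+O(\phi^2),\qquad\frac\tau\phi=\frac{x^2}{2((a+\gamma)x-2a)}+O(\phi).$$
Also $W_{21}=-\theta+(1+\gamma)\tau+O(\phi^2)$, so $\theta'/\phi=(1+\gamma)\tau/\phi+O(\phi)$.

The function $x^2/(2(x-2))$ maps $[3,5]$ onto $[4,9/2]$. Hence, for data close enough and $\phi$ small enough,
$$\kappa\ge\phi/2,\qquad\tau\ge3\phi,\qquad\theta'/\phi\in[3,5].$$
By induction, an iteration that starts with $\theta_0/\phi\in[3,5]$ is well defined and satisfies $\|c^k\|\ge3\phi$ for all $k\ge1$.

Finally, take $\chi_0=-\mu t$ with $\mu\in[2/5,1/2]$. Then $\theta_0=bt+O(t^2)$ and $2\phi=(b-\mu)t+O(t^2)$. For $b$ near $1$ and small $t$, this gives $\theta_0/\phi\in[3,5]$ and $\phi\ge t/5$. Thus $\|c^k\|\ge3t/5$ and $\|J_0^{-1}\|\le\alpha/(2\kappa)\le5\alpha/t$. In $\mathbf B(0,\delta)$, these starting points fill the area $\int_0^\delta(t/10)\,t\,dt=\delta^3/30$. □

## 6 Conclusions

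Under (5.1), nonsingularity of all relative generalized Jacobians holds only for a null set of problems with a given solution. Regularity holds for almost all of them. When $\mathcal S\ne\emptyset$, it is exactly the condition under which the Newton-type method obeys a quadratic error bound along almost every ray. For almost every problem the exceptional starting points form a fraction $O(\delta)$ of a small ball, this order is sharp, and Step 1′ removes them.

The necessity in Theorem 3.2 concerns bounds that are uniform as the starting point approaches $c^*$ along a ray. It does not exclude fast convergence of individual sequences to a solution that is not regular. All results are local and assume exact arithmetic.
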